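\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}

\title{Counting the static classes in a dynamic equivalence class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pomet proved that, between control systems of the same dimension, dynamic equivalence can differ from local static equivalence only where the systems are ruled. We ask how many static classes a dynamic class can contain in its smallest dimension. For any number of controls $m\geq4$, every positive integer occurs, and so does countable infinity. This count is for global equivalence among systems with connected velocity sets, and has a local counterpart.

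For any $m\geq2$, we also give a one-parameter family of polynomial systems within which every dynamic class is countable and dense. Hence no sequence of Borel functions of the coefficients is a complete invariant of dynamic equivalence, already for quadratic systems with six states and two controls. With more controls, the orbits of any real projective transformation arise as the dynamic classes within a family.
\end{abstract}

\section{Introduction}

Two time-invariant control systems are \emph{static equivalent} if a diffeomorphism of the state manifolds matches their solutions. They are \emph{dynamic equivalent} if an invertible differential operator does. Pomet \cite{Pomet} asked how much larger the classes of the second relation are, when the dimension is fixed. Extending the flatness criterion of Rouchon and Sluis \cite{Rouchon,Sluis}, he showed that, locally, they are no larger unless the velocity sets are swept out by straight lines.

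Much less is known about these \emph{ruled} systems. With one control, the two relations agree in equal dimensions; this goes back to Cartan \cite{Cartan}, see \cite[Theorem~3.2]{CHS}. Stackpole \cite{Stackpole} treated control-affine systems with three states and two controls, and found three static classes among them that are dynamic equivalent. Clelland, Hu and Stackpole \cite{CHS} obtained relations between the order of a transformation and that of its inverse. Clelland and Hu \cite{CH} described the structure of equivalences with two controls.

Prolongation produces many systems equivalent to a given one, so it is natural to look at a dynamic class in the smallest dimension where it has a member. A system that is not ruled gives one static class there. At the other extreme, a flat system locally gives one too, that of the trivial system. Can there be exactly two? Can there be infinitely many without a continuum, and if so, how do they lie in the space of systems? To our knowledge, these questions have not been considered.

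We show that, with four or more controls, all finite numbers occur, as well as countable infinity. The examples are polynomial. We determine \emph{all} smooth systems of the same or lower dimension that are dynamic equivalent to them, with no restriction on the order of the transformation.

A countable class can moreover be dense in a family, and two controls suffice for this. Fix $\eta\in(0,\pi)$ and consider, on $\R^6$,
\begin{equation}\label{eq:six}
\begin{gathered}
\dot x_0=x_{-1}+x_1,\qquad \dot s=\dot x_0\dot x_1,\qquad \dot z=\dot x_{-1}\dot x_1+\dot x_0^{\,2},\\
\dot w=2w\cos\eta+x_0\sin(\lambda+\eta)-x_1\sin\lambda .
\end{gathered}
\end{equation}
We prove that the systems with parameters $\lambda$ and $\lambda'$ are static equivalent exactly when $\lambda'\in\pm\lambda+\pi\Z$, and dynamic equivalent exactly when $\lambda'\in\pm\lambda+\pi\Z+\eta\Z$. The scarcity of known invariants of dynamic equivalence is noted in \cite{Pomet}. Taking $\eta/\pi$ irrational shows that a complete list of measurable numerical invariants does not exist.

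\paragraph{Outline.}
Section~\ref{sec:not} fixes notations. Section~\ref{sec:sys} recalls the two equivalences and introduces the examples. The results are stated and discussed in Section~\ref{sec:res}; Section~\ref{sec:proofs} contains the proofs.

\section{Notations}\label{sec:not}

Manifolds and maps are $C^\infty$. We write $J^K(M)$ for the space of $K$-jets of curves in $M$, with the time coordinate omitted. A map $\Phi$ from an open set $\Omega\subset J^K(M)$ to a manifold $M'$ defines a differential operator, which sends a curve $X(\cdot)$ with $K$-jet in $\Omega$ to $\Phi(X,\dot X,\dots,X^{(K)})$.

The letter $\K$ stands for $\R$ or $\C$, and $r=\dim_\R\K$. For $p,q\in\K$, we use both the product $pq\in\K$ and the \emph{real} tensor product $p\otimes q$, which is a real $r\times r$ matrix. Neither product vanishes unless $p=0$ or $q=0$. Dimensions, ranks and derivatives are always taken over $\R$.

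\section{Systems and equivalence}\label{sec:sys}

\subsection{Systems}

Following \cite{Pomet}, a \emph{system} of dimension $n$ with $m$ controls is a smooth fiber sub-bundle $\Sigma\subset\mathrm TM$, where $\dim M=n$ and the fibers have dimension $m$. The fibers are called \emph{velocity sets}. A \emph{solution} is a smooth curve whose velocity lies in $\Sigma$. Near any of its points, $\Sigma$ has equations
\begin{equation}\label{eq:explicit}
\dot X_{\mathrm I}=f(X_{\mathrm I},X_{\mathrm{II}},\dot X_{\mathrm{II}}),\qquad X_{\mathrm I}\in\R^{n-m},\quad X_{\mathrm{II}}\in\R^m .
\end{equation}

\subsection{Dynamic and static equivalence}

\begin{definition}[\cite{Pomet}]
Systems $\Sigma\subset\mathrm TM$ and $\Sigma'\subset\mathrm TM'$ are \emph{dynamic equivalent} over open sets $\Omega\subset J^K(M)$ and $\Omega'\subset J^{K'}(M')$ if there are maps $\Phi:\Omega\to M'$ and $\Psi:\Omega'\to M$ with the following property. On every time interval, their differential operators are mutually inverse bijections between the solutions of $\Sigma$ with $K$-jet in $\Omega$ and the solutions of $\Sigma'$ with $K'$-jet in $\Omega'$. The equivalence is \emph{static} if $\Phi$ and $\Psi$ depend on the state only.
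\end{definition}

We always assume that $\Omega$ contains a jet of a solution. Two systems are \emph{somewhere} equivalent, in the dynamic or static sense, if they are so over some such $\Omega$ and $\Omega'$. They are \emph{globally} equivalent if $\Omega$ and $\Omega'$ can be taken to be the whole jet spaces. The word \emph{class} refers to global equivalence.

\subsection{Examples}\label{sec:ex}

Fix $\K$, integers $d\geq1$ and $\nu\geq0$, and real matrices $\Lambda$ and $\Gamma$ of sizes $d\times d$ and $d\times\nu$. Let $\varphi=(\varphi_j)_{j\in\Z}$ be a sequence in $\R^d$, not identically zero, such that
\begin{equation}\label{eq:rec}
\varphi_{j-1}+\varphi_{j+1}=\Lambda\varphi_j .
\end{equation}
It is determined by $(\varphi_0,\varphi_1)\neq(0,0)$. The system $\Sigma(\varphi)$ has state
\[
X_0=(x_{-1},x_0,x_1,s_0,z_0,w_0,a,b)\in\K^4\times\R^{r\times r}\times\R^d\times\R^\nu\times\R^\nu
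\]
and, with $\xi_j=\re x_j$, equations
\begin{equation}\label{eq:system}
\begin{gathered}
\dot x_0=x_{-1}+x_1,\qquad \dot s_0=\dot x_0\dot x_1,\qquad
\dot z_0=\dot x_{-1}\otimes\dot x_1+\dot x_0\otimes\dot x_0,\\
\dot w_0=\Lambda w_0+\varphi_1\xi_0-\varphi_0\xi_1+\Gamma b,\qquad
\dot a_i=1+\dot b_i^{\,2i+1}\quad(1\leq i\leq\nu).
\end{gathered}
\end{equation}
It is globally of the form \eqref{eq:explicit}, with $f$ polynomial and $X_{\mathrm{II}}=(x_{-1},x_1,b)$. Thus
\[
n=4r+r^2+d+2\nu,\qquad m=2r+\nu .
\]
It is ruled, because the equations are affine in $\dot x_{-1}$. They are also affine in $\dot x_1$. We single out two families.

\paragraph{1. The rotation family.}
Take $d=1$, $\Gamma=0$, $\Lambda=2\cos\eta$ with $0<\eta<\pi$, and $\varphi_j=\sin(\lambda+j\eta)$. We denote this system by $\Sigma_{\eta,\lambda}$. For $\K=\R$ it has any number $m\geq2$ of controls and dimension $2m+2$; the case $m=2$ is \eqref{eq:six}. For $\K=\C$ it has any number $m\geq4$ of controls and dimension $2m+5$.

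\paragraph{2. The projective family.}
Given $A\in GL_d(\R)$ and $p\in\R^d\setminus\{0\}$, take $\nu=d$, $\Gamma=I$, $\Lambda=A+A^{-1}$ and $\varphi_j=A^jp$. We denote this system by $\Sigma_{A,p}$.

\subsection{Some equivalences between the examples}

Given a solution of $\Sigma(\varphi)$, define $x_j,y_j,s_j,z_j,w_j$ recursively for all $j\in\Z$ by
\begin{equation}\label{eq:lattice}
\begin{gathered}
y_j=\dot x_j=x_{j-1}+x_{j+1},\qquad s_{j-1}+s_j=\tfrac12y_j^2,\\
z_j+z_{j+1}=y_j\otimes y_{j+1},\qquad w_{j-1}=w_j+\varphi_j\xi_j ,
\end{gathered}
\end{equation}
and set $X_j=(x_{j-1},x_j,x_{j+1},s_j,z_j,w_j,a,b)$. Let $\sigma^k\varphi$ be the sequence $(\varphi_{j+k})_{j\in\Z}$.

\begin{proposition}\label{prop:moves}
\textup{(a)} The \emph{shift} $X_0\mapsto X_k$ is a global dynamic equivalence from $\Sigma(\varphi)$ to $\Sigma(\sigma^k\varphi)$.

\textup{(b)} If $\varphi'_j=-\varphi_{-j}$, the \emph{reflection}
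\[
x'_j=x_{-j},\quad s'_j=s_{-j-1},\quad z'_j=z_{-j}^{\mathsf T},\quad w'_j=w_{-j-1},\quad a'=a,\quad b'=b
\]
is a global static equivalence from $\Sigma(\varphi)$ to $\Sigma(\varphi')$. For each $j$, $X'_j$ and $X_{-j}$ are related by a diffeomorphism.

\textup{(c)} For real $c\neq0$, $\Sigma(\varphi)$ and $\Sigma(c\varphi)$ are globally static equivalent.
\end{proposition}

\begin{proof}
We claim that, for all $j$,
\begin{equation}\label{eq:all}
\begin{gathered}
\dot y_j=y_{j-1}+y_{j+1},\qquad \dot s_j=y_jy_{j+1},\qquad
\dot z_j=y_{j-1}\otimes y_{j+1}+y_j\otimes y_j,\\
\dot w_j=\Lambda w_j+\varphi_{j+1}\xi_j-\varphi_j\xi_{j+1}+\Gamma b .
\end{gathered}
\end{equation}
The first equation is immediate. The others hold for $j=0$, and propagate in both directions by \eqref{eq:lattice} and the identities
\begin{align*}
\tfrac{d}{dt}\bigl(\tfrac12y_j^2\bigr)&=y_{j-1}y_j+y_jy_{j+1},\\
\tfrac{d}{dt}(y_j\otimes y_{j+1})&=(y_{j-1}\otimes y_{j+1}+y_j\otimes y_j)+(y_j\otimes y_{j+2}+y_{j+1}\otimes y_{j+1}),\\
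\bigl(\tfrac{d}{dt}-\Lambda\bigr)(\varphi_j\xi_j)&=(\varphi_j\xi_{j-1}-\varphi_{j-1}\xi_j)-(\varphi_{j+1}\xi_j-\varphi_j\xi_{j+1}).
\end{align*}
The last one uses \eqref{eq:rec}. So $X_k$ solves $\Sigma(\sigma^k\varphi)$. The same recursion started from $X_k$ gives back $X_0$, which proves (a). The substitution in (b) preserves \eqref{eq:lattice} and \eqref{eq:all}, and $s_{j-1}$ and $w_{j-1}$ differ from $-s_j$ and $w_j$ by functions of $x_{j-1},x_j,x_{j+1}$. For (c), divide the $x_j$ by $c$, and $s_0,z_0$ by $c^2$.
\end{proof}

\section{The size of dynamic classes}\label{sec:res}

\subsection{The case of systems that are not ruled}

We recall the known result, in its analytic form. It is not used in the proofs.

\begin{theorem}[{\cite[Theorem 4.2]{Pomet}}]
Let two real analytic systems be analytically dynamic equivalent over $\Omega$ and $\Omega'$. Assume that the part of $\Sigma$ lying under $\Omega$ is connected and that each of its points lifts to a jet of solution in $\Omega$, and likewise for $\Sigma'$. If the dimensions differ, the larger system is ruled on that part. If they agree, then on these parts the systems are both ruled or are locally static equivalent.
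\end{theorem}

\subsection{Main idea of the proofs}

Suppose that $\Sigma(\varphi)$ is equivalent to an unknown system $\Sigma'$. Each $y_j$ is then a function of the state of $\Sigma'$ and of its derivatives up to some order $k_j$. The argument of \cite{Hilbert,Rouchon,Sluis,Pomet} rests on the fact that a time derivative is affine in the highest derivatives it contains. We apply it to all the states $X_j$ at once.

The equation for $\dot z_j$ shows that $k_{j-1}$ and $k_{j+1}$ cannot both exceed $k_j$ if $k_j\geq1$. The equation for $\dot s_j$ excludes $k_j=k_{j+1}\geq2$. So either some $k_j$ is zero, or $k_j=k_{j+1}=1$ for some $j$. In the first case, $X_j$ is a function of the state of $\Sigma'$. In the second, a classical comparison of mixed partial derivatives shows that $\Sigma'$ has dimension at least $n+r-1$, which exceeds $n$ if $\K=\C$.

The picture resembles that of minimal models connected by flops in birational geometry \cite{Kawamata}, although nothing from that theory is used.

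\subsection{The results for ruled systems}

In the first theorem, $\Sigma'$ is an arbitrary smooth system.

\begin{theorem}\label{th:min}
Let $\Sigma(\varphi)$ be any of the systems \eqref{eq:system}, and $n$ its dimension. Let $\Sigma'$ be a system of dimension $n'$ that is somewhere dynamic equivalent to $\Sigma(\varphi)$. Then $n'\geq n$.

If $\K=\C$ and $n'=n$, then:
\begin{enumerate}
\item near every infinite jet of solution in its domain, the equivalence is a shift followed by a static equivalence;
\item if the equivalence is global and the velocity sets of $\Sigma'$ are connected, $\Sigma'$ is globally static equivalent to $\Sigma(\sigma^k\varphi)$ for some $k\in\Z$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:class}
Fix $\K=\R$ or $\C$.
\begin{enumerate}
\item For fixed $\nu$, the systems $\Sigma_{\eta,\lambda}$ and $\Sigma_{\eta',\lambda'}$ are static equivalent if and only if $\eta'=\eta$ and $\lambda'\in\pm\lambda+\pi\Z$. They are dynamic equivalent if and only if $\eta'=\eta$ and $\lambda'\in\pm\lambda+\pi\Z+\eta\Z$.
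\item For fixed $A$, the systems $\Sigma_{A,p}$ and $\Sigma_{A,p'}$ are static equivalent if and only if $p'\in\R p$. They are dynamic equivalent if and only if $p'\in\R A^kp$ for some $k\in\Z$.
\end{enumerate}
Each statement holds both for ``somewhere'' and for ``globally'' equivalent.
\end{theorem}

Both theorems are proved in Section~\ref{sec:main}. We turn to their consequences.

\paragraph{1.}
The number of static classes can be prescribed, in a fixed dimension.

\begin{corollary}\label{cor:count}
Let $m\geq4$ and $N\in\{1,2,\dots\}\cup\{\aleph_0\}$. There is a polynomial system with $m$ controls and dimension $n=2m+5$ that is nowhere dynamic equivalent to a system of lower dimension, and whose dynamic class, among systems of dimension $n$ with connected velocity sets, consists of exactly $N$ static classes.
\end{corollary}

\begin{proof}
Take $\Sigma_{\eta,\lambda}$ with $\K=\C$. By the two theorems, its static classes correspond to the elements of $\lambda+\eta\Z$, taken modulo $\pi$ and up to sign. There is one for $(\eta,\lambda)=(\frac\pi2,\frac\pi4)$. There are $N$ for $(\eta,\lambda)=(\frac\pi N,\frac\pi{4N})$, $2\leq N<\infty$. There are $\aleph_0$ if $\eta/\pi$ is irrational.
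\end{proof}

This is not an effect of global topology. No two of the $N$ representatives are static equivalent anywhere. Any system of dimension $n$ that is somewhere dynamic equivalent to one of them is, on the domain of the equivalence, locally static equivalent to one of them.

\paragraph{2.}
For fixed $\eta$, the number $\cos2\lambda$ is a complete invariant of static equivalence in the rotation family. Dynamic equivalence has no such invariant.

\begin{corollary}\label{cor:inv}
Let $m\geq2$, and consider the rotation family with $\K=\R$, $m$ controls and a fixed irrational $\eta/\pi$. The parameters of each dynamic class in this family form a countable dense subset of $\R$. Let $\mathcal I$ be a map from $\R$ to a separable metric space that is constant on these subsets. If $\mathcal I$ is continuous, it is constant. If it is Lebesgue measurable, it is constant almost everywhere.

In particular, no sequence of Borel functions of the coefficients is a complete invariant of dynamic equivalence for polynomial systems with $m$ controls and dimension $2m+2$. For $m=2$, this already holds for systems of degree two.
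\end{corollary}

\begin{proof}
The group $\pi\Z+\eta\Z$ is countable and dense, and $\mathcal I$ is invariant under it. This settles the continuous case. By ergodicity of irrational rotations, every invariant measurable set is null or has null complement. Applying this to the preimages of a countable basis of open sets shows that a measurable $\mathcal I$ is constant on a set of full measure. Such a set meets uncountably many classes.
\end{proof}

This last argument is the standard obstruction to classification by Borel invariants; see \cite{HKL}.

\paragraph{3.}
The second part of Theorem~\ref{th:class} realizes the orbits of any projective transformation of $\R P^{d-1}$ as the dynamic classes within a family of systems with $d+2$ controls. With $d+4$ controls, Theorem~\ref{th:min} adds that these classes have no other members of that dimension with connected velocity sets, up to static equivalence.

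\paragraph{4.}
For $\K=\R$, we determine the smallest dimension and the equivalences within each family, but we do not claim that the whole class consists of shifts. We have not decided which numbers $N$ occur in Corollary~\ref{cor:count} with two or three controls.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries: the order of a function}

Let $\Sigma_\infty$ be the space of infinite jets of solutions of a system with state $X$. Over a chart where \eqref{eq:explicit} holds, it has coordinates $X,\dot X_{\mathrm{II}},\ddot X_{\mathrm{II}},\dots$ and the product topology. Functions on it are smooth, may be vector-valued, and depend on finitely many coordinates. The phrase ``$g$ is a function of $h$'' is meant locally.

Let $D$ be the total time derivative. For $k\geq1$, let $\partial_kg$ be the partial differential of $g$ with respect to $X_{\mathrm{II}}^{(k)}$, and $\partial_k^\theta g$ its value on $\theta\in\R^m$. Then
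\begin{equation}\label{eq:comm}
\partial_{k+1}^\theta D=D\,\partial_{k+1}^\theta+\partial_k^\theta\qquad(k\geq1).
\end{equation}
The \emph{order} of $g$ on an open set $U$, with respect to $X$, is the least $k\geq0$ such that $\partial_lg=0$ on $U$ for all $l>k$. Equivalently, it is the least $k$ such that $dg$ lies in the span of the differentials of $X,DX,\dots,D^kX$. So it depends only on the codistribution spanned by $dX$. Applying $D$ raises the order by at most one.

\begin{lemma}\label{lem:order}
The following statements hold on any open set.

\textup{(a)} If $L$ is a constant matrix and $Dg-Lg$ has order at most $k$, with $k\geq1$, then $g$ has order at most $k-1$.

\textup{(b)} If $Dg$ has order at most $k$, with $k\geq2$, then $(\partial_k^\theta)^2Dg=0$ for all $\theta$.

\textup{(c)} Let $p$ and $q$ be $\K$-valued total derivatives of order at most $k$, with $k\geq2$. Suppose that $pq$ or $p\otimes q$ is the sum of a total derivative and a function of order less than $k$. Then, at each point, $\partial_kp=0$ or $\partial_kq=0$.
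\end{lemma}

\begin{proof}
If $g$ has order $l\geq1$, then \eqref{eq:comm} gives $\partial_{l+1}(Dg-Lg)=\partial_lg\not\equiv0$. This proves (a). In (b), $g$ has order at most $k-1$ by (a), hence so does $\partial_k^\theta Dg=\partial_{k-1}^\theta g$. For (c), apply $(\partial_k^\theta)^2$ to the product. By (b), the product of $\partial_k^\theta p$ and $\partial_k^\theta q$ vanishes for all $\theta$. So $\R^m$ is the union of the kernels of $\partial_kp$ and $\partial_kq$, and equals one of them.
\end{proof}

By prolongation, a dynamic equivalence identifies an open subset of $\Sigma_\infty$ with an open subset of $\Sigma'_\infty$, together with their functions and their operators $D$; see \cite{FLMR} or \cite[Section~5.1]{Pomet}. We call this common open set the \emph{domain}.

In particular, each $X_j$ is the state of a system with the same space of infinite jets as $\Sigma(\varphi)$. Let $F_j$ be the codistribution spanned by $dX_j$; it has rank $n$. With respect to $X_i$, and for $l\geq1$, \eqref{eq:lattice} gives
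\[
x_{i\pm(l+1)}=D^lx_{i\pm1}+\text{terms of order less than }l .
\]
Together with the other relations in \eqref{eq:lattice}, this shows that
\begin{equation}\label{eq:dist}
\begin{array}{l}
X_j\text{ has order }|i-j|\text{ with respect to }X_i\text{ on every nonempty open set,}\\
\text{and }F_i\neq F_j\text{ at every point if }i\neq j .
\end{array}
\end{equation}

We also need the form of the derivative of a function of the state. Write $u=\dot x_{-1}$, $v=\dot x_1$ and $e=\dot b$ for the free velocities of $\Sigma(\varphi)$. Call a polynomial in $(u,v,e)$ \emph{admissible} if it is a linear combination of $1$, the real components of $u$, $v$ and $u\otimes v$, and the monomials $e_i$ and $e_i^{2i+1}$.

\begin{lemma}\label{lem:state}
Let $g$ be a function of $X_0$. For fixed $X_0$, $Dg$ is an admissible polynomial, in which $e_i$ and $e_i^{2i+1}$ have coefficients $\partial g/\partial b_i$ and $\partial g/\partial a_i$. If $Dg$ does not depend on $(u,v)$, then $g$ is a function of $(x_0,w_0,a,b)$. If $Dg$ is a function of $X_0$, then $g$ is a function of $(x_0,w_0)$.
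\end{lemma}

\begin{proof}
The first assertion is read from \eqref{eq:system}. The terms of $Dg$ that contain $u$ or $v$ are
\[
P_ug+Q_vg+\frac{\partial g}{\partial z_0}(u\otimes v),\qquad
P_ug=\frac{\partial g}{\partial x_{-1}}u,\quad
Q_vg=\frac{\partial g}{\partial x_1}v+\frac{\partial g}{\partial s_0}\bigl((x_{-1}+x_1)v\bigr).
\]
If they vanish, $g$ is independent of $z_0$ and is annihilated by all $P_u$ and $Q_v$. Hence $[P_u,Q_v]g=\frac{\partial g}{\partial s_0}(uv)$ vanishes too, and $g$ is independent of $x_{-1},x_1,s_0$. The last assertion then follows from the first.
\end{proof}

By Proposition~\ref{prop:moves}(a), the same lemma holds at every index $j$.

\subsection{Proof of Theorems \ref{th:min} and \ref{th:class}}\label{sec:main}

Let $\Sigma'$, with state $X'$ and dimension $n'$, be somewhere dynamic equivalent to $\Sigma(\varphi)$. Let $F'$ be spanned by $dX'$. Unless otherwise stated, orders and the operators $\partial_k$ now refer to $X'$. We state three lemmas and prove them after the theorems.

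\begin{lemma}\label{lem:descent}
Every nonempty open subset of the domain contains a nonempty open set on which, for some $j$, one of the following holds.
\begin{enumerate}
\item[\textup{(I)}] $X_j$ has order $0$.
\item[\textup{(II)}] The functions $x_j,x_{j+1},s_j,w_j,a,b$ have order $0$, and $y_j,y_{j+1},z_{j+1}$ have order at most $1$. At every point, $\partial_1y_j$ and $\partial_1y_{j+1}$ are nonzero, and $\partial_1(y_j,y_{j+1},z_{j+1})$ has rank one.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:noII}
If $\Sigma'$ is itself of the form \eqref{eq:system}, case \textup{(II)} does not occur.
\end{lemma}

When $\Sigma'=\Sigma(\varphi')$, a prime marks each object attached to it.

\begin{lemma}\label{lem:rigid}
Let $\Sigma'=\Sigma(\varphi')$ have the same $\K,d,\nu,\Gamma$ as $\Sigma(\varphi)$. Assume either
\[
\textup{(R)}\quad d=1,\ \Gamma=0,\ |\Lambda|<2,\qquad\text{or}\qquad\textup{(P)}\quad \nu=d,\ \Gamma=I .
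\]
If $F'_j=F_j$ for $|j|\leq3$ on a nonempty open set, then $\Lambda'=\Lambda$ and $\varphi'$ is a real multiple of $\varphi$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:min}]
Apply Lemma~\ref{lem:descent}. In case (I), $F_j\subset F'$. So $n'\geq n$, and $F'=F_j$ if $n'=n$.

In case (II), consider the $n+r$ real components of
\[
(x_j,x_{j+1},s_j,w_j,a,b,y_j,y_{j+1},z_{j+1}).
\]
By \eqref{eq:lattice}, they are obtained from the coordinates $(X_j,\dot x_{j+1})$ by a diffeomorphism, so their differentials are independent. They have order at most $1$, and $\partial_1$ has rank one on them. Hence a hyperplane of the span of their differentials lies in $F'$, and $n'\geq n+r-1$. In both cases $n'\geq n$.

Now let $\K=\C$ and $n'=n$, so that (II) is impossible. Let $E_j$ be the set of points of the domain where $F'=F_j$. These sets are closed in the domain, and they are disjoint by \eqref{eq:dist}. Every nonempty open set contains a nonempty open subset of some $E_j$. On that subset, $X_j$ is a function of $X'$, which has order at most $K$ with respect to $X_0$. So $|j|\leq K$ by \eqref{eq:dist}.

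The finite union of the $E_j$ with $|j|\leq K$ is therefore closed and dense. It is thus the whole domain, and each $E_j$ is open. Near any point of $E_j$, $X'$ and $X_j$ are related by a diffeomorphism. This proves point~1.

If the equivalence is global, the domain is connected, so it equals a single $E_k$. The fibers of $X_k$ are affine spaces. The fibers of $X'$ are towers of affine bundles over the velocity sets of $\Sigma'$, so they are connected too. Hence $X'=\chi(X_k)$ and $X_k=\psi(X')$ for globally defined smooth maps $\chi$ and $\psi$, which are inverse to each other. This proves point~2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
By Proposition~\ref{prop:moves}, the stated conditions imply global equivalence.

Conversely, let two members $\Sigma(\varphi)$ and $\Sigma(\varphi')$ of one of the families be somewhere dynamic equivalent. Apply Lemmas~\ref{lem:descent} and~\ref{lem:noII} successively to the seven systems with states $X'_i$, $|i|\leq3$, shrinking the open set each time. All have dimension $n$, so we obtain integers $k(i)$ and a nonempty open set on which $F'_i=F_{k(i)}$. By \eqref{eq:dist}, $|k(i)-k(l)|=|i-l|$. Thus $k(i)=k+\varepsilon i$ with $\varepsilon=\pm1$. If the equivalence is static, then $F'_0=F_0$ and $k=0$.

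Shift $\Sigma(\varphi)$ by $k$, and then reflect it if $\varepsilon=-1$. Lemma~\ref{lem:rigid} now applies, and gives
\[
\Lambda'=\Lambda,\qquad \varphi'_j=c\,\varphi_{k+\varepsilon j}\quad(j\in\Z)
\]
for some $c\neq0$. In the rotation family, this means $\eta'=\eta$ and $\lambda'\in\varepsilon(\lambda+k\eta)+\pi\Z$. In the projective family, taking $j=0$ gives $p'=cA^kp$.
\end{proof}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{lem:descent}]
Let $U_0$ be the given open set. We may assume that it lies over one chart of $\Sigma'$.

Suppose that $\dot b_i$ has order $l\geq2$. Apply $(\partial_l^\theta)^{2i+1}$ to $\dot a_i=1+\dot b_i^{2i+1}$. By Lemma~\ref{lem:order}(b), we get $(\partial_l^\theta\dot b_i)^{2i+1}=0$ for all $\theta$, a contradiction. So $\dot b$ and $\dot a$ have order at most $1$, and $a,b$ have order $0$.

Among all $j\in\Z$ and all nonempty open sets $U\subset U_0$, choose a pair for which the order $k$ of $y_j$ on $U$ is least. Let $l$ be the order of $(y_{j-1},y_{j+1})$ on $U$.

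Suppose that $l>\max(k,1)$. The functions $y_{j\pm1}$ are total derivatives, and
\[
y_{j-1}\otimes y_{j+1}=\dot z_j-y_j\otimes y_j .
\]
By Lemma~\ref{lem:order}(c), there is a nonempty open subset of $U$ on which one of $\partial_ly_{j-1}$, $\partial_ly_{j+1}$ vanishes identically and the other vanishes nowhere. There, $\dot y_j=y_{j-1}+y_{j+1}$ has order $l$, so $l\leq k+1$. It follows that $k\geq1$, and that one of $y_{j\pm1}$ has order at most $k$ on this subset. We now distinguish two cases.

\emph{Case $k=0$.} By what precedes, $l\leq1$. By \eqref{eq:all}, the derivatives of $x_{j-1},x_j,x_{j+1},s_j,z_j$ have order at most $1$. So these functions have order $0$ by Lemma~\ref{lem:order}(a). Then $\dot w_j-\Lambda w_j$ has order $0$, and so does $w_j$. This is (I).

\emph{Case $k\geq1$.} Whether or not $l>k$, one of $y_{j\pm1}$ has order at most $k$ on a nonempty open subset. After shrinking $U$, and replacing $j$ by $j-1$ if needed, both $y_j$ and $y_{j+1}$ have order at most $k$ on $U$. By minimality of $k$, neither $\partial_ky_j$ nor $\partial_ky_{j+1}$ vanishes on a nonempty open subset. We shrink $U$ so that both vanish nowhere. Since $y_jy_{j+1}=\dot s_j$, Lemma~\ref{lem:order}(c) excludes $k\geq2$. So $k=1$, and $x_j,x_{j+1},s_j,w_j$ have order $0$ as in the first case.

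By \eqref{eq:all},
\[
\dot z_{j+1}=y_j\otimes(\dot y_{j+1}-y_j)+y_{j+1}\otimes y_{j+1}.
\]
This has order at most $2$, so $z_{j+1}$ has order at most $1$. Put $P=\partial_1y_j$ and $Q=\partial_1y_{j+1}$. Applying $\partial_2^\theta$ and using \eqref{eq:comm} gives
\begin{equation}\label{eq:contact}
\partial_1^\theta z_{j+1}=y_j\otimes Q\theta .
\end{equation}
Symmetry of second derivatives then yields
\[
P\tau\otimes Q\theta=P\theta\otimes Q\tau\qquad\text{for all }\theta,\tau .
\]
At a given point, choose $\theta$ with $P\theta\neq0$ and $Q\theta\neq0$. For each $\tau$, this identity forces $P\tau=cP\theta$ and $Q\tau=cQ\theta$ with the same real number $c$. Together with \eqref{eq:contact}, this shows that $\partial_1(y_j,y_{j+1},z_{j+1})$ has rank one. This is (II).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noII}]
In case (II), $y_j$, $y_{j+1}$ and $y_jy_{j+1}$ are derivatives of functions of $X'$. Fix the value of $X'$. By Lemma~\ref{lem:state} applied to $\Sigma'$, all three are admissible polynomials in the free velocities of $\Sigma'$, with coefficients in $\K$. None is zero.

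Divide these velocities into the groups $u,v,e_1,e_2,\dots$. In each group, the degree of a nonzero admissible polynomial is zero or odd. Degrees add under multiplication, so no group occurs in both $y_j$ and $y_{j+1}$. The nonzero linear maps $\partial_1y_j$ and $\partial_1y_{j+1}$ thus involve disjoint sets of variables. Hence $\partial_1(y_j,y_{j+1})$ has rank at least two, contrary to (II).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
We work on a small connected open set. For $|j|\leq3$, the functions $x'_j,w'_j$ and their derivatives are functions of $X'_j$, hence of $X_j$. By Lemma~\ref{lem:state}, $x'_j$ and $w'_j$ are functions of $(x_j,w_j)$. We write $x'_j=g_j(x_j,w_j)$.

Since $w_{j+1}=w_j-\varphi_{j+1}\xi_{j+1}$ and $x_j,x_{j+1},w_j$ are independent,
\begin{equation}\label{eq:common}
\begin{array}{l}
\text{a function of }(x_j,w_j)\text{ that is also a function of }(x_{j+1},w_{j+1})\\
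\text{is a function of }w_j\text{ alone.}
\end{array}
\end{equation}
This applies to $w'_0=w'_1+\varphi'_1\xi'_1$. So $w'_0=\omega(w_0)$, and the Jacobian $d\omega$ is invertible because $dw'_0$ has rank $d$.

\emph{Step 1: there is a constant real-linear map $\alpha:\K\to\K$ such that $x'_0-\alpha x_0$ and $x'_1-\alpha x_1$ are constant.}
For $|j|\leq2$, the equation $\dot x'_j=x'_{j-1}+x'_{j+1}$ reads
\begin{multline}\label{eq:g}
\frac{\partial g_j}{\partial x}(x_{j-1}+x_{j+1})
+\frac{\partial g_j}{\partial w}\bigl(\Lambda w_j+\varphi_{j+1}\xi_j-\varphi_j\xi_{j+1}+\Gamma b\bigr)\\
=g_{j-1}(x_{j-1},w_j+\varphi_j\xi_j)+g_{j+1}(x_{j+1},w_j-\varphi_{j+1}\xi_{j+1}).
\end{multline}
The partial differentials on the left are taken at $(x_j,w_j)$, and $x_{j-1},x_j,x_{j+1},w_j,b$ are independent variables. Differentiating with respect to $x_{j-1}$ gives $\partial g_j/\partial x=\partial g_{j-1}/\partial x$. So $\alpha=\partial g_j/\partial x$ is the same function on the domain for $-3\leq j\leq2$.

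In case (P), differentiating \eqref{eq:g} with respect to $b$ gives $\partial g_j/\partial w=0$. Then $\alpha$ is a function of $x_0$ alone and of $x_1$ alone. It is therefore constant, and the claim follows.

In case (R), \eqref{eq:common} shows that $\alpha$ is a function of each one of the scalars $w_{-1},w_0,w_1$. Since $(\varphi_0,\varphi_1)\neq(0,0)$, two of these are independent, so $\alpha$ is constant. Thus $g_j=\alpha x_j+h_j(w_j)$ for $-1\leq j\leq2$. Put $H_j=dh_j/dw_j$. Differentiating \eqref{eq:g} with respect to $\xi_1$, first for $j=0$ and then for $j=1$, gives
\[
\varphi_0H_0=\varphi_1H_1,\qquad \varphi_1H_0=\varphi_2H_1 .
\]
Now $\varphi_1^2-\varphi_0\varphi_2=\varphi_0^2-\Lambda\varphi_0\varphi_1+\varphi_1^2>0$, because $|\Lambda|<2$. Hence $H_0=H_1=0$, as claimed.

\emph{Step 2: in case \textup{(P)}, $b'-b$ is constant.}
The functions $a'_i$ and $b'_i$ are functions of $X_0$. So $Db'_i$ and $(Db'_i)^{2i+1}=Da'_i-1$ are admissible polynomials. The first is not constant in $(u,v,e)$, since it is a free velocity of $\Sigma'$ and $F'_0=F_0$. Comparing degrees in $u$, $v$ and each $e_l$ shows that $Db'_i=\gamma e_i+\delta$, where $\gamma\neq0$ and $\delta$ are functions of $X_0$. An admissible polynomial has no term in $e_i^{2i}$, so $\delta=0$. Therefore
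\[
Da'_i=1+\gamma^{2i+1}e_i^{2i+1}.
\]
By Lemma~\ref{lem:state}, $a'_i$ is a function of $(x_0,w_0,a_i)$, and $\partial a'_i/\partial a_i=\gamma^{2i+1}$. The terms without $e_i$ give
\[
\frac{\partial a'_i}{\partial a_i}+\frac{\partial a'_i}{\partial x_0}(x_{-1}+x_1)
+\frac{\partial a'_i}{\partial w_0}\bigl(\Lambda w_0+\varphi_1\xi_0-\varphi_0\xi_1+b\bigr)=1 .
\]
Differentiating with respect to $x_{-1}$ and $b$ shows that the last two partial differentials vanish. Hence $\gamma=1$, and $D(b'-b)=0$. By Lemma~\ref{lem:state}, $b'-b$ is a function of $(x_0,w_0)$. Differentiating $D(b'-b)=0$ with respect to $x_{-1}$ and $b$ shows that it is constant.

\emph{Step 3: conclusion.}
In both cases, the equation for $\dot w'_0$ now reads
\begin{multline}\label{eq:w}
d\omega(w_0)\bigl(\Lambda w_0+\varphi_1\xi_0-\varphi_0\xi_1+\Gamma b\bigr)\\
=\Lambda'\omega(w_0)+\varphi'_1\re(\alpha x_0)-\varphi'_0\re(\alpha x_1)+\Gamma b+\text{constant}.
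\end{multline}
Put $c=\re\alpha(1)$. Differentiating with respect to $\xi_0$ and $\xi_1$ gives $d\omega\,\varphi_j=c\varphi'_j$ for $j=0,1$. In particular $c\neq0$. In case (R), this shows that $d\omega$ is a nonzero constant. In case (P), differentiating \eqref{eq:w} with respect to $b$ gives $d\omega=I$. In both cases, differentiating with respect to $w_0$ then gives $\Lambda'=\Lambda$. Finally, $(\varphi'_0,\varphi'_1)$ is a multiple of $(\varphi_0,\varphi_1)$, so $\varphi'$ is a multiple of $\varphi$ by \eqref{eq:rec}.
\end{proof}

\begin{remark}
The behavior of the rotation family is not due to an uncontrollable part. Suppose that a function $g$ and all its time derivatives have bounded order on an open set. By Lemma~\ref{lem:order}(a), $g$ and $Dg$ are functions of $X_j$ for every $j$. By Lemma~\ref{lem:state}, $g$ is a function of $(x_j,w_j)$ for every $j$. It is then locally constant, by the argument used for $\alpha$ in case (R). So these systems have no first integral and no autonomous quotient.
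\end{remark}

\end{document}
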